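# A Sharp Condition for $\sqrt{n/p_n}$-Consistency of the SCAD-Penalized Empirical Likelihood Estimator without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the global minimizer of the SCAD-penalized empirical likelihood criterion with $p_n$ parameters and $r_n$ moment restrictions. Our main result bounds its error by $O_p(\sqrt{p_n/n}+r_n/n+b_n)$, where $b_n$ is the norm of the coefficients that lie below a fixed multiple of the regularization parameter. The moment function may be discontinuous, and no condition is placed on the sample Hessian or on the smallest nonzero coefficient. Subject to an envelope condition and a negligible $b_n$, the estimator is $\sqrt{n/p_n}$-consistent when $r_n^2=O(np_n)$, whereas Ando and Sueishi (2019) required $r_n^4=o(n)$. The new condition is also necessary in the class of models we consider. For sparse models we obtain a faster rate, which allows $p_n$ to exceed both $r_n$ and $n$.

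**Keywords:** diverging number of parameters; many moment restrictions; nonsmooth moment functions; penalized empirical likelihood

**JEL Classification:** C14; C52

## 1. Introduction

Structural models often have many candidate regressors, few of which matter. When some regressors are endogenous, the parameters are usually identified by moment restrictions, and these may be numerous as well. The penalized empirical likelihood (PEL) estimator is designed for this situation. It adds the SCAD penalty of Fan and Li (2001) to the empirical likelihood (EL) criterion of Qin and Lawless (1994).

This paper asks when the PEL estimator is $\sqrt{n/p_n}$-consistent. Here $p_n$ is the number of parameters, and $r_n$ will denote the number of restrictions. For the non-penalized estimator, Leng and Tang (2012) obtained this rate when $p_n$ and $r_n$ are proportional. Chang et al. (2015, Proposition 1) obtained it under conditions that include $r_n^3p_n^2=o(n)$. The closest result to ours is Theorem 1 of Ando and Sueishi (2019), which gives the rate for the penalized estimator. It assumes $r_n^4=o(n)$, a twice differentiable moment function, strong convexity of the sample criterion near the truth, and a minimum-signal condition.

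We prove the bound $O_p(\sqrt{p_n/n}+r_n/n+b_n)$ without these four assumptions, using conditions on the population instead. The term $b_n$ is the cost of weak signals, and it vanishes under the minimum-signal condition. With fixed $p_n$ and the moment condition of Ando and Sueishi (2019), the admissible number of restrictions rises from $o(n^{1/4})$ to $O(n^{1/2})$. With bounded moment functions and growing $p_n$, it can approach $n^{2/3}$.

We also show that the resulting condition $r_n^2=O(np_n)$ is sharp. If $r_n^2/(np_n)\to\infty$, then $\sqrt{n/p_n}$-consistency fails in a median regression model, however the regularization parameter is chosen. The mechanism is related to the cube-root asymptotics of Kim and Pollard (1990), which Hong and Li (2023) found in misspecified nonsmooth GMM. Our model is correctly specified.

Chang et al. (2018) allowed $p_n$ to exceed $n$ for differentiable moment functions. For the estimator studied here, their bound concerns a local minimizer and, under linear identification, is of order $\sqrt{r_n/n}$ or larger. Their main proposal is a different estimator, which also penalizes the Lagrange multiplier and permits exponentially many restrictions. Given an upper bound on the model size, we find conditions under which the global minimizer of the original criterion attains the oracle rate with $p_n>n$.

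Nonsmooth moment functions were treated by Parente and Smith (2011) in fixed dimensions. Chen et al. (2019) studied a penalized sieve estimator for quantile restrictions, with a general error bound that deteriorates as restrictions are added. Shen and Xu (2026) allowed nearly $n^{2/3}$ sub-Gaussian restrictions, but their result concerns the EL ratio at the true parameter and not the estimator.

Section 2 states the assumptions and results, and Section 3 concludes. Appendix A contains the proofs.

## 2. PEL Estimator and Asymptotic Results

Let $y_1,\dots,y_n$ be independent and identically distributed, with a law that may depend on $n$. The model is
$$E[m(y_i,\theta_0)]=0,\qquad \theta_0\in\Theta_n\subset\mathbb R^{p_n},$$
where $m$ takes values in $\mathbb R^{r_n}$. Write $m_i(\theta)=m(y_i,\theta)$ and
$$\hat Q_n(\theta)=\sup\Big\{\frac1n\sum_{i=1}^n\log(1+\lambda'm_i(\theta)):\ 1+\lambda'm_i(\theta)>0\text{ for all }i\Big\}.$$

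For a fixed $a>2$, the SCAD penalty $p_\kappa$ is the even function with $p_\kappa(0)=0$ and derivative $\min\{\kappa,(a\kappa-x)_+/(a-1)\}$ at $x>0$. Put $J_n(\theta)=\sum_jp_{\kappa_n}(\theta_j)$, where $\kappa_n\ge0$ is nonrandom unless stated otherwise. A discontinuous criterion need not attain its infimum, so a PEL estimator is any $\hat\theta_n\in\Theta_n$ such that
$$\hat Q_n(\hat\theta_n)+J_n(\hat\theta_n)\le\inf_{\theta\in\Theta_n}\{\hat Q_n(\theta)+J_n(\theta)\}+O_p(1/n).$$

Suppose that every element of $\Theta_n$ has at most $s_n$ nonzero coordinates, where $1\le s_n\le p_n$. Define
$$v_n=s_n\log(ep_n/s_n),\qquad \epsilon_n=\sqrt{v_n/n}+r_n/n.$$
The choice $s_n=p_n$ imposes no restriction and gives $v_n=p_n$. We do not require $r_n\ge p_n$.

Let $q_n$ be the number of nonzero coordinates of $\theta_0$. Let $g(\theta)=E[m_i(\theta)]$, $\Omega(\theta)=E[m_i(\theta)m_i(\theta)']$, and
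$$D(\theta,\vartheta)=E[\{m_i(\theta)-m_i(\vartheta)\}\{m_i(\theta)-m_i(\vartheta)\}'].$$
The Euclidean norm is $\|\cdot\|$, and all suprema are taken to be measurable. The following conditions hold for all $\theta,\vartheta\in\Theta_n$, with a constant $C\ge1$ that does not depend on $n$.

**Assumption 1.** *(i) The diameter of $\Theta_n$ is at most $n^C$. (ii) $\|g(\theta)\|\ge\min(\|\theta-\theta_0\|,1)/C$. (iii) $\|g(\theta)-g(\vartheta)\|\le C\|\theta-\vartheta\|$.*

**Assumption 2.** *(i) $\lambda_{\min}(\Omega(\theta_0))\ge1/C$, $\lambda_{\max}(\Omega(\theta))\le C$, and $E\|m_i(\theta)\|^4\le Cr_n^2$. (ii) There are $F(y)\ge\sup_\theta\|m(y,\theta)\|$ and $\zeta_n\ge2\sqrt{r_n}$ with $E[F(y_i)^21\{F(y_i)>\zeta_n\}]=o(\zeta_n^2/n)$. (iii) $\zeta_n\epsilon_n(\log n)^{3/2}\to0$.*

**Assumption 3.** *The matrices $D(\theta,\vartheta)$ and $\Omega(\theta)-\Omega(\vartheta)$ each have nuclear norm at most $Cr_n\|\theta-\vartheta\|$ and operator norm at most $C\zeta_n\|\theta-\vartheta\|$.*

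**Assumption 4.** *(i) For $0<\eta\le1$, $E\sup_{\vartheta\in\Theta_n:\|\vartheta-\theta\|\le\eta}\|m_i(\vartheta)-m_i(\theta)\|\le n^C\eta^{1/C}$. (ii) For each $y$, the set $\{m(y,\theta):\theta\in\Theta_n\}$ can be covered by $n^{Cv_n}$ balls of radius $F(y)/n$.*

Ando and Sueishi (2019) assume that $\sup_\theta\|m_i(\theta)\|/\sqrt{r_n}$ has a bounded moment of some order $\alpha>4$. In that case we may take $\zeta_n=2\sqrt{r_n}\,n^{1/\alpha_1}$ with $4<\alpha_1<\alpha$. Assumptions 2 (ii) and (iii) then hold whenever $r_np_n=O(\sqrt n)$, which is implied by their condition $p_n\le r_n=o(n^{1/4})$.

Assumptions 3 and 4 replace differentiability. Two examples show their scope.

*Smooth models.* Suppose that $\Theta_n$ is convex and that the Jacobian $M_i(\theta)$ is continuous with $\lambda_{\max}(E[M_i(\theta)M_i(\theta)'])\le C$. Then $D(\theta,\vartheta)\preceq C\|\theta-\vartheta\|^2I$. Together with Assumption 2 (i), this gives Assumptions 1 (iii) and 3. Assumption 4 holds if $m(y,\cdot)$ has Lipschitz constant $n^CF(y)$.

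*Instrumental variable quantile regression.* Let $m_i(\theta)=z_i(\varphi-1\{Y_i\le x_i'\theta\})$ for a fixed $\varphi\in(0,1)$. Suppose that $Y_i$ has a bounded density given $(x_i,z_i)$, that $\|z_i\|\le C\sqrt{r_n}$, and that $E\|x_i\|_\infty\le n^C$. Suppose also that $E[z_iz_i']$ and $E[x_ix_i']$ have bounded eigenvalues. Then
$$\pm\{\Omega(\theta)-\Omega(\vartheta)\}\preceq D(\theta,\vartheta)\preceq CE[z_iz_i'|x_i'(\theta-\vartheta)|],$$
and the Cauchy–Schwarz inequality gives Assumption 3. The density bound also gives Assumptions 1 (iii) and 4 (i). The set in Assumption 4 (ii) has at most two points.

We next separate strong and weak signals. For a constant $K$, let
$$\theta_j^*=\theta_{j0}1\{|\theta_{j0}|>K\kappa_n\},\qquad b_n=\|\theta^*-\theta_0\|,\qquad \pi_n^2=\sum_{j:\theta_{j0}\ne0}\frac{p_{\kappa_n}(\theta_{j0})^2}{\theta_{j0}^2}.$$

**Assumption 5.** *$\theta^*\in\Theta_n$ and $\zeta_n\{\pi_n+J_n(\theta_0)\}\to0$.*

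The limit holds for every configuration of signals if $\zeta_n\sqrt{q_n}\kappa_n\to0$. If the nonzero coefficients are bounded away from zero, $\zeta_nq_n\kappa_n^2\to0$ is enough.

**Theorem 1.** *There is a constant $K_0$, depending only on $a$ and $C$, such that the following statements hold under Assumptions 1–5 for any fixed $K\ge K_0$.*

1. *The PEL estimator satisfies*
$$\|\hat\theta_n-\theta_0\|=O_p\Big(\sqrt{\frac{v_n}n}+\frac{r_n}n+b_n\Big).$$
*In particular, it is $\sqrt{n/p_n}$-consistent if $r_n^2=O(np_n)$ and $b_n=O(\sqrt{p_n/n})$.*
2. *If $\epsilon_n=O(b_n)$ and $\|\theta_0-\theta^*\|_\infty=o(\kappa_n)$, then $\|\hat\theta_n-\theta_0\|\ge(1-o_p(1))b_n$.*

The second part shows that $b_n$ cannot be omitted. The minimum-signal condition of Ando and Sueishi (2019) requires every nonzero coefficient to dominate $\sqrt{q_n}\kappa_n$. Here $b_n=0$ as soon as they all exceed $K\kappa_n$ in absolute value. The case $\kappa_n=0$ covers the non-penalized estimator. If $F\le C\sqrt{r_n}$, the dimension conditions for $\sqrt{n/p_n}$-consistency are met when $r_n^2=O(np_n)$ and $r_np_n(\log n)^3=o(n)$.

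The two sets of assumptions are not nested. Because we derive the growth of $\hat Q_n$ instead of assuming it, we need population bounds on all of $\Theta_n$ and an upper bound on $\kappa_n$. The normal location model illustrates the difference. Let $y_i\sim N(1,1)$, $m_i(\theta)=y_i-\theta$ and $\Theta_n=[-2,2]$. Assumptions 1–4 hold with $\zeta_n\asymp\sqrt{\log n}$. At each fixed $\theta$, all feasible multipliers are $O_p(1/\sqrt{\log n})$, and hence so is $\hat Q_n(\theta)$. Strong convexity on a fixed neighborhood therefore fails even in this model.

In the same model, Assumption 5 reads $\kappa_n^2\sqrt{\log n}\to0$. If $\kappa_n\to0$ but $\kappa_n^2\sqrt{\log n}\to\infty$, the penalized criterion is smaller at zero than near one, and the estimator is inconsistent. So Assumption 5 cannot be dropped.

The penalty improves the rate when the truth is sparse. For this we need some smoothness of the population moments, though still none of $m$.

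**Assumption 6.** *There is an $r_n\times p_n$ matrix $G$, with columns of norm at most $C$, such that $\|g(\theta)-G(\theta-\theta_0)\|\le C\|\theta-\theta_0\|^2$ on $\Theta_n$.*

Define
$$\rho_n=\frac1{\sqrt n}+\frac{r_n}n+\Big[\frac{v_n\{r_n+\zeta_nv_n(\log n)^{3/2}\}}{n^2}\Big]^{1/3}.$$

**Theorem 2.** *Suppose that Assumptions 1–6 hold with $K\ge K_0$. There is a constant $K_1$, depending only on $C$, such that $\kappa_n\ge K_1\sqrt{\log(np_n)/n}$ implies*
$$\|\hat\theta_n-\theta_0\|=O_p\big(\sqrt{q_n/n}+\rho_n+b_n\big).$$

If $\kappa_n$ is of order $\sqrt{\log(np_n)/n}$, the limit in Assumption 5 follows from Assumption 2 (iii). By comparison, Theorem 2 of Ando and Sueishi (2019) needs $\kappa_n/\sqrt{p_n/n}\to\infty$.

As an example, let $s_n$ be bounded and $b_n=0$. The estimator is then $\sqrt n$-consistent if
$$r_n\log(ep_n)+\zeta_n\{\log(ep_n)\}^2(\log n)^{3/2}=O(\sqrt n).$$
This allows $\log p_n$ to grow as a power of $n$.

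Finally, we show that the condition $r_n^2=O(np_n)$ cannot be weakened. Divide $r_n$ cells into $p_n\le r_n$ groups whose sizes differ by at most one. Each observation falls in a uniformly distributed cell. Let $z_i$ be $\sqrt{r_n}$ times its vector of cell dummies, and let $x_i$ be $\sqrt{p_n}$ times its vector of group dummies. Consider the median regression
$$Y_i=x_i'\theta_0+U_i,\qquad m_i(\theta)=z_i\operatorname{sgn}(Y_i-x_i'\theta),\tag{1}$$
where $U_i$ is uniform on $[-1,1]$ and independent of the cell, and $\operatorname{sgn}(0)=1$. Take $\theta_{j0}=1/(8\sqrt{p_n})$ and $\Theta_n=\{\theta:\|\theta\|_\infty\le1/(4\sqrt{p_n})\}$.

**Theorem 3.** *Model (1) satisfies Assumptions 1, 2 (i), 2 (ii), 3, 4 and 6 with $s_n=p_n$ and $\zeta_n=2\sqrt{r_n}$. Suppose that $r_n\le n^{2/3}$ and $r_n^2/(np_n)\to\infty$. Then, for any $\kappa_n\ge0$, possibly data dependent,*
$$\lim_{x\downarrow0}\ \liminf_{n\to\infty}P\Big(\|\hat\theta_n-\theta_0\|\ge x\Big(\frac{p_nr_n}{n^2}\Big)^{1/3}\Big)=1.$$
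*Consequently, $\sqrt{n/p_n}\,\|\hat\theta_n-\theta_0\|\to\infty$ in probability.*

Assumption 2 (iii) forces $r_n=o(n^{2/3})$, and model (1) has the smallest permitted $\zeta_n$. Theorem 3 also applies along subsequences. Now take any dimensions $s_n=p_n\le r_n$ compatible with Assumption 2 (iii). It follows that $\sqrt{n/p_n}$-consistency holds in every case satisfying Assumptions 1–5 with $b_n=0$ **if and only if** $r_n^2=O(np_n)$. The failure is a property of the estimator, because the group sample medians yield a $\sqrt{n/p_n}$-consistent estimator in model (1).

## 3. Conclusions

We obtained the convergence rate of the global PEL estimator without differentiability, convexity or minimum-signal assumptions. Within the class considered, $r_n\asymp\sqrt{np_n}$ is the exact boundary for $\sqrt{n/p_n}$-consistency.

The results have some limits. Beyond the boundary, the upper bound $r_n/n$ and the lower bound $(p_nr_n/n^2)^{1/3}$ do not match. We do not claim that the boundary is sharp for smooth models or that Assumption 2 (iii) is necessary. Theorem 2 concerns the rate only and does not assert exact variable selection or asymptotic normality.

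## Appendix A

We drop the subscript $n$, put $L=\log n$, and take $n$ large. The symbol $\lesssim$ hides constants that do not depend on $n$, and w.p.a.1 means with probability approaching one. Sample averages are denoted by $\mathbb E_n$, and $|X|_k=(E\|X\|^k)^{1/k}$. Until the proof of Theorem 3, Assumptions 1–5 are in force with $K\ge2a$.

We bound $\hat Q$ from below by inserting a trial multiplier, a device used by Donald et al. (2003) and Newey and Smith (2004). Our trial multiplier contains the centered sample moment, so that the term of order $r/n$ cancels in differences of $\hat Q$. Its dependence on the data is handled by random-selector decoupling (see de la Peña and Giné 1999). Chaining and peeling are used as in van der Vaart and Wellner (1996). The split into strong and weak signals is familiar from concave penalized least squares (Zhang and Zhang 2012; Feng and Zhang 2019).

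We use two standard inequalities. Let $X_i$ be independent centered vectors with $\|X_i\|\le M$, and let $\Sigma=\sum_iE[X_iX_i']$. Integrating the tail bound of Bousquet (2002) gives, for $k\ge1$,
$$\Big|\sum_iX_i\Big|_k\lesssim\sqrt{\operatorname{tr}\Sigma}+\sqrt{k\lambda_{\max}(\Sigma)}+kM.\tag{A1}$$
For arbitrary random variables $X_1,\dots,X_N$ and $k\ge\max(1,\log N)$,
$$\Big|\max_j|X_j|\Big|_k\le e\max_j|X_j|_k.\tag{A2}$$

*Rates.* Let $\eta_0=\zeta\sqrt{v/n}\,L^{3/2}$, which tends to zero. We have $\rho\ge\eta_0^{1/3}\sqrt{v/n}$ and $(vr/n^2)^{1/3}\le\epsilon$. Hence
$$\rho\lesssim\epsilon,\qquad \frac{\zeta vL}n\le\rho,\qquad \zeta\Big(\frac{vL}n\Big)^{3/2}\le\rho^2,\qquad \frac{v(r+\zeta v)}{n^2}\le\rho^3.\tag{A3}$$

*Normalization.* If $0<|x|\le K\kappa$, concavity gives $p_\kappa(x)/|x|\ge\kappa/K\ge|x|/K^2$. Thus $b\le K^2\pi$, and so $\zeta b\to0$. Assumption 3 then gives $\lambda_{\min}(\Omega(\theta^*))\ge1/(2C)$.

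Multiplying $m$ by $\Omega(\theta^*)^{-1/2}$ does not change $\hat Q$. After $F$ and $\zeta$ are multiplied by $\sqrt{2C}$, the assumptions hold with constants that depend only on $C$. We therefore assume $\Omega(\theta^*)=I$.

*Notation.* Write $m_i=m_i(\theta^*)$ and
$$\Delta_i(\theta)=m_i(\theta)-m_i,\qquad h(\theta)=g(\theta)-g(\theta^*),$$
$$d(\theta)=\min(\|\theta-\theta^*\|,1),\qquad H(\theta)=d(\theta)\min\{d(\theta),1/\zeta\}.$$
Because $\Omega$ is bounded, Assumptions 1 (iii) and 3 remain true, with a larger constant, when $\|\theta-\vartheta\|$ is replaced by $\min(\|\theta-\vartheta\|,1)$.

Let $\tilde m_i=m_i1\{F(y_i)\le\zeta\}$, $\gamma=E\tilde m_i$, $\xi_i=\xi(y_i)=\tilde m_i-\gamma$, and $\bar\xi=\mathbb E_n\xi_i$. Then
$$\|\gamma\|\lesssim b+\zeta/n,\quad \|\xi_i\|\le2\zeta,\quad E[\xi_i\xi_i']\preceq I,\quad E\|\xi_i\|^4\lesssim r^2,\quad \|\bar\xi\|=o_p(1).$$
Call $\mu=n^{-1}\sum_jc_j\xi_j$ a *weighted mean* if the $c_j\in[0,2]$ are nonrandom. For $1\le k=O(vL)$ we have $\zeta^2k/n\to0$. Thus, for any positive semidefinite $A$ and any vector $w$, (A1) gives
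$$|A^{1/2}\mu|_k\lesssim\sqrt{\frac{\operatorname{tr}A+k\lambda_{\max}(A)}n},\qquad |w'\mu|_k\lesssim\|w\|\sqrt{\frac kn}.\tag{A4}$$

*A finite net.* The set $\Theta$ lies in at most $e^v$ coordinate subspaces of dimension $s$. For $\eta\le\delta$, an $\eta$-separated subset of $\Theta$ within distance $\delta$ of $\theta^*$ therefore has at most $e^v(3\delta/\eta)^s$ points.

Let $T\ni\theta^*$ be a maximal $n^{-C_0}$-separated subset of $\Theta$, so that $\log|T|\lesssim vL$. By Assumption 4 (i), we can fix $C_0\ge1$ such that
$$\omega_i(\theta)=\sup_{\vartheta\in\Theta:\|\vartheta-\theta\|\le n^{-C_0}}\|m_i(\vartheta)-m_i(\theta)\|$$
has mean at most $n^{-2}$. The count $N_\theta=\#\{i:\omega_i(\theta)>1/n\}$ is binomial with mean at most one, so $Ee^{N_\theta}\le e^{e-1}$. A union bound gives
$$\max_{\theta\in T}N_\theta\lesssim vL\quad\text{w.p.a.1}.\tag{A5}$$

**Lemma A1.** *For a weighted mean $\mu$ and a fixed $y$, let $\mu_y=\mu+\xi(y)/n$ and $R_\mu(y)=\sup_{\theta\in\Theta}|\mu_y'm(y,\theta)|$. There is $B\asymp\zeta\sqrt{vL/n}$ such that*
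$$|R_\mu(y)|_4\le BF(y)/\zeta,\qquad P(R_\mu(y)>B)\le n^{-2}\ \text{ if }F(y)\le\zeta.$$
*Moreover, $B\to0$ and, w.p.a.1,*
$$\max_iF(y_i)\le\zeta,\qquad \max_i\sup_{\theta\in\Theta}|\bar\xi'm_i(\theta)|\le B.\tag{A6}$$

**Proof of Lemma A1.** The centers in Assumption 4 (ii) can be taken to have norm at most $F(y)$. Replacing $\mu_y$ by $\mu$, and $m(y,\theta)$ by the nearest center, changes the inner product by at most $6\zeta F(y)/n$. Apply (A2) and (A4) to the centers, with $k\asymp vL$ and $k\ge\max(4,2L)$. This gives $|R_\mu(y)|_k\lesssim F(y)\sqrt{vL/n}$, and Markov's inequality yields the probability bound.

For (A6), note that $nP(F(y_i)>\zeta)\to0$. Condition on $y_i$, take $\mu=\bar\xi-\xi_i/n$, and sum the probability bound over $i$. □

**Lemma A2.** *Let $\alpha_i=\bar\xi'm_i$ and $S_0=\mathbb E_n[(1-\alpha_i)m_i]$. Then $\mathbb E_n\alpha_i^4=O_p(\rho^2)$, $\|S_0\|=O_p(\rho+b)$, and, w.p.a.1,*
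$$\hat Q(\theta^*)\le\mathbb E_n\log(1+\alpha_i)+O_p(\rho^2+b^2).$$

**Proof of Lemma A2.** Write $\alpha_i=(\bar\xi-\xi_i/n)'m_i+\xi_i'm_i/n$. Conditioning on $y_i$ and using (A4) gives $E\alpha_i^4\lesssim E\|m_i\|^4/n^2\lesssim r^2/n^2$.

Let $\tilde\Omega=E[\tilde m_i\tilde m_i']$, $\hat\Omega=\mathbb E_n[\tilde m_i\tilde m_i']$ and $W_i=\tilde m_i\tilde m_i'-\tilde\Omega$. By Assumption 2 (ii), $I-\tilde\Omega$ is positive semidefinite with trace $o(1)$. For $0<t\le1$, the matrix Bernstein inequality (Tropp 2012) gives
$$P(\|\hat\Omega-\tilde\Omega\|_{\rm op}>t)\le2r\exp\{-nt^2/(4\zeta^2)\}.$$
Hence $\|\hat\Omega-I\|_{\rm op}=o_p(1)$. Also, for any scalars $c_i$,
$$\|\mathbb E_n[c_i\tilde m_i]\|^2\le\lambda_{\max}(\hat\Omega)\,\mathbb E_nc_i^2.\tag{A7}$$

On the event (A6),
$$S_0=\gamma+(I-\tilde\Omega)\bar\xi-\frac1{n^2}\sum_{i\ne j}W_i\xi_j-\frac1n\mathbb E_n[\tilde m_i\tilde m_i'\xi_i]+\frac1n\tilde\Omega\bar\xi.$$
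The first, second and last terms are $O_p(b+n^{-1/2})$. In the third term, summands with different unordered index pairs are orthogonal. Its second moment is therefore at most
$$2n^{-2}E\|W_1\xi_2\|^2\le2n^{-2}E\|m_1\|^4\lesssim r^2/n^2.$$
The fourth term is $O_p(r/n)$ by (A7). This proves the bound on $S_0$.

The concave function $\phi(t)=\mathbb E_n\log(1+\alpha_i+t'm_i)$ has gradient
$$S=S_0+\mathbb E_n[m_i\alpha_i^2/(1+\alpha_i)]$$
at zero, and $\|S\|=O_p(\rho+b)$ by (A7). On the ball $\|t\|\le1/(4\zeta)$, its Hessian is at most $-(4/9)\hat\Omega$. On this ball we thus have, w.p.a.1,
$$\phi(t)-\phi(0)\le\|S\|\|t\|-\|t\|^2/5.$$
The right side is negative on the boundary w.p.a.1, because $\zeta\|S\|=o_p(1)$. By concavity, the global maximum is attained in the ball, and it is at most $\phi(0)+5\|S\|^2/4$. □

Let $T_\delta=\{\theta\in T:d(\theta)\le\delta\}$. We call a process $X$ on $T$ *$\varepsilon$-controlled* if
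$$E\max_{T_\delta}|X|\lesssim\varepsilon\delta\quad(\varepsilon\le\delta<1),\qquad E\max_T|X|\lesssim\varepsilon L.$$

**Lemma A3.** *Let $n^{-1/2}\le\varepsilon\lesssim\epsilon$.*

*(i) Suppose that $X(\theta^*)=0$ and that, for $v\le k=O(vL)$ and $\eta=\min(\|\theta-\vartheta\|,1)$,*
$$|X(\theta)-X(\vartheta)|_k\lesssim\frac kv\Big(\varepsilon\eta+\varepsilon^{3/2}\eta^{1/2}+\frac{\varepsilon^2}L\Big).$$
*Then $X$ is $\varepsilon$-controlled.*

*(ii) If $X$ is $\varepsilon$-controlled, then $\max_T(|X|-cH)_+=O_p(\varepsilon^2)$ for every fixed $c>0$.*

**Proof of Lemma A3.** (i) The bound over $T$ follows from (A2) with $k\asymp vL$.

For $\varepsilon\le\delta<1$, take nets $\mathcal N_l\subset T_\delta$ of mesh $\delta2^{1-2^l}$, with $\mathcal N_0=\{\theta^*\}$ and $\log|\mathcal N_l|\lesssim v2^l$. Stop at the first $l=l^*$ with $2^l\ge L$, and take $\mathcal N_{l^*}=T_\delta$. Link each point of $\mathcal N_l$ to a nearest point of $\mathcal N_{l-1}$. Applying (A2) to these links with $k\asymp v2^l$ gives
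$$E\max_{T_\delta}|X|\lesssim\sum_{l=1}^{l^*}2^l\big(\varepsilon\delta\,2^{-2^{l-2}}+\varepsilon^2/L\big)\lesssim\varepsilon\delta.$$

(ii) Fix $M\ge1$. Cover $\{d>M\varepsilon\}$ by the $O(L)$ shells $\{\delta/2<d\le\delta\}$ with $\delta=2^{-j}>M\varepsilon$ and $j\ge0$. By Markov's inequality, the probability that $|X|>cH$ somewhere in a shell is $O(\varepsilon/\delta+\zeta\varepsilon)$ if $\delta<1$, and $O(\zeta\varepsilon L)$ if $\delta=1$. The sum is $O(1/M)+o(1)$. On $T_{M\varepsilon}$ we have $\max|X|=O_p(\varepsilon^2)$. Since $M$ is arbitrary, the result follows. □

For each $\theta$, let $u=u(\theta)$ be a nonrandom unit vector with $u'h(\theta)=\|h(\theta)\|$. Let $\beta_i(\theta)=\bar\xi'\Delta_i(\theta)$.

**Lemma A4.** *Define*
$$X_1(\theta)=\mathbb E_n[(1-\alpha_i)\beta_i(\theta)-6\beta_i(\theta)^2]-\bar\xi'h(\theta),$$
$$X_2(\theta)=\mathbb E_n[(1-\alpha_i)u'\Delta_i(\theta)]-\|h(\theta)\|.$$
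*Then $X_1$ is $\rho$-controlled, and $\max_T|X_2|/(\sqrt{\rho d}+\rho)=O_p(1)$.*

**Proof of Lemma A4.** *Step 1: decoupling.* Let $\sigma_{1j},\sigma_{2j}$ be independent Bernoulli$(1/2)$ selectors, independent of the data. Put
$$\mu=\frac2n\sum_j\sigma_{1j}\xi_j,\qquad \nu=\frac2n\sum_j\sigma_{2j}\xi_j,\qquad \mathcal I=\{i:\sigma_{1i}=\sigma_{2i}=0\}.$$
For a generic $y$, write $m=m(y,\theta^*)$ and $\Delta=m(y,\theta)-m$. With $\mu_y,\nu_y$ as in Lemma A1, define
$$f_{1\theta}(y)=\mu_y'\Delta-\tfrac12\{(\nu_y'm)(\mu_y'\Delta)+(\mu_y'm)(\nu_y'\Delta)\}-6(\mu_y'\Delta)(\nu_y'\Delta),$$
$$f_{2\theta}(y)=(1-\mu_y'm)\,u'\Delta.$$
Both functions are affine in each of $\mu_y$ and $\nu_y$. Given the data and the event $i\in\mathcal I$, the vectors $\mu_{y_i}$ and $\nu_{y_i}$ are independent with mean $\bar\xi$. Hence the sample average in $X_l$ equals
$$E_\sigma\Big[\frac4n\sum_{i\in\mathcal I}f_{l\theta}(y_i)\Big],\qquad l=1,2,$$
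where $E_\sigma$ integrates over the selectors. In the same way,
$$E_\sigma[4|\mathcal I|/n]=1,\qquad E_\sigma[4|\mathcal I|\mu/n]=(1-1/n)\bar\xi.\tag{A8}$$

Now fix the selectors. All bounds in Steps 2–4 are uniform in them. The vectors $\mu,\nu$ are weighted means and are independent of $\{y_i:i\in\mathcal I\}$. Let $E_y$ integrate over a new observation with $\mu,\nu$ held fixed. Put $R=\max(R_\mu,R_\nu)$ and $\chi=1\{F\le\zeta,\ R\le B\}$. Decompose
$$\frac4n\sum_{i\in\mathcal I}f_{l\theta}(y_i)=\frac{4|\mathcal I|}nE_yf_{l\theta}+Z_l(\theta)+\mathcal R_l(\theta),$$
where
$$Z_l(\theta)=\frac4n\sum_{i\in\mathcal I}\{(\chi f_{l\theta})(y_i)-E_y[\chi f_{l\theta}]\}.$$

*Step 2: the remainders.* We have $E\max_T|\mathcal R_l|\le8EE_y[(1-\chi)\max_T|f_{l\theta}|]$, with $|f_{1\theta}|\lesssim R+R^2$ and $|f_{2\theta}|\le2F(1+R)$.

For fixed $y$ with $F(y)>\zeta$, Lemma A1 shows that these two envelopes have means $O(F(y)^2/\zeta^2)$ and $O(F(y)^2/\zeta)$. We integrate them using Assumption 2 (ii). For $F(y)\le\zeta$, we use $P(\chi(y)=0)\le2n^{-2}$ and the Cauchy–Schwarz inequality. The two cases give
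$$E\max_T|\mathcal R_1|\lesssim1/n\le\rho^2,\qquad E\max_T|\mathcal R_2|\lesssim\zeta/n\le\rho.$$

*Step 3: the centered sums.* Let $w=m(y,\theta)-m(y,\vartheta)$ and $D=D(\theta,\vartheta)$. When $\chi=1$, we have $|f_{1\theta}|\lesssim B$ and $|f_{1\theta}-f_{1\vartheta}|\lesssim|\mu_y'w|+|\nu_y'w|$. Since $\|\xi\|^2\le n$,
$$E_y[\chi(f_{1\theta}-f_{1\vartheta})^2]\lesssim\mu'D\mu+\nu'D\nu+\operatorname{tr}D/n.$$
Apply (A1) conditionally on $(\mu,\nu)$, and then use (A4), Assumption 3 and (A3). For $v\le k=O(vL)$ and $\eta=\min(\|\theta-\vartheta\|,1)$, this gives
$$|Z_1(\theta)-Z_1(\vartheta)|_k\lesssim\frac{\sqrt{k(r+k\zeta)\eta}}n+\frac{kB}n\lesssim\frac kv\Big(\rho^{3/2}\eta^{1/2}+\frac{\rho^2}L\Big).$$
As $Z_1(\theta^*)=0$, Lemma A3 shows that $Z_1$ is $\rho$-controlled.

Next, $|\chi f_{2\theta}|\lesssim\zeta$ and $E_y[\chi f_{2\theta}^2]\lesssim\zeta d(\theta)$. For $k\asymp vL$, (A1) and (A3) give $|Z_2(\theta)|_k\lesssim\sqrt{\rho d(\theta)}+\rho$.

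*Step 4: the means.* Expand $\mu_y$ and $\nu_y$ in $f_{1\theta}$. The cross terms satisfy
$$|(\xi'm/n)(\mu_y'\Delta)|\le(\xi'm/n)^2+(\mu_y'\Delta)^2,$$
$$|(\nu'm)(\xi'\Delta/n)|\le(\nu'm)^4+\|\xi\|^4/n^2+\|\Delta\|^2/n,$$
and the same bounds hold with $\mu$ and $\nu$ exchanged. Therefore
$$\Big|f_{1\theta}-\mu'\Delta-\frac{\xi'\Delta}n+\frac12\mu'(m\Delta'+\Delta m')\nu\Big|\lesssim(\mu'\Delta)^2+(\nu'\Delta)^2+\frac{\|\Delta\|^2}n+\Psi,$$
where $\Psi=(\mu'm)^4+(\nu'm)^4+(\|m\|^4+\|\xi\|^4)/n^2$. This term does not depend on $\theta$, and $EE_y\Psi\lesssim r^2/n^2$ by (A4).

Let $\Gamma=D(\theta,\theta^*)+\{(\Omega(\theta)-I)^2\}^{1/2}$. Assumption 3 gives $\operatorname{tr}\Gamma\lesssim rd(\theta)$ and $\lambda_{\max}(\Gamma)\lesssim\zeta d(\theta)$. We also have
$$E_y[m\Delta'+\Delta m']=\Omega(\theta)-I-D(\theta,\theta^*),$$
$$|E_y[\xi'\Delta]|\le|E_y[m'\Delta]|+2E[F^21\{F>\zeta\}]+|\gamma'h(\theta)|\lesssim\operatorname{tr}\Gamma+1.$$
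It follows that
$$|E_yf_{1\theta}-\mu'h(\theta)|\lesssim\mu'\Gamma\mu+\nu'\Gamma\nu+\{rd(\theta)+1\}/n+E_y\Psi.$$
By (A2) and (A4), the maximum of the right side over $T_\delta$ has expectation $O(\delta(r+\zeta vL)/n+\rho^2)$ for every $\delta\le1$. By (A3), the process $E_yf_{1\theta}-\mu'h(\theta)$ is thus $\rho$-controlled.

For the second function,
$$E_yf_{2\theta}-\|h(\theta)\|=-\mu'E_y[m\,u'\Delta]-E_y[(\xi'm)u'\Delta]/n.$$
The last term is $O(r/n)$ by the Cauchy–Schwarz inequality. Because $\Omega(\theta^*)=I$,
$$\|E_y[m\,u'\Delta]\|^2\le u'D(\theta,\theta^*)u\lesssim\zeta d(\theta).$$
So (A4) gives $\big|E_yf_{2\theta}-\|h(\theta)\|\big|_k\lesssim\sqrt{\rho d(\theta)}+\rho$ for $k\asymp vL$.

*Step 5: conclusion.* For $l=2$, divide the terms in Steps 3 and 4 by $\sqrt{\rho d}+\rho$ and apply (A2). For both values of $l$, average over the selectors, using $\max|E_\sigma(\cdot)|\le E_\sigma\max|\cdot|$ and (A8). The only remaining term is $-\bar\xi'h(\theta)/n$ in $X_1$, whose expected maximum absolute value is $O(1/n)$. □

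From now on, $O_p$ terms do not depend on $\theta$.

**Lemma A5.** *There is $c\in(0,1]$, depending only on $C$, such that, w.p.a.1, for all $\theta\in\Theta$,*
$$\hat Q(\theta)-\hat Q(\theta^*)\ge\bar\xi'h(\theta)+2cH(\theta)-O_p(\rho^2+b^2).$$

**Proof of Lemma A5.** By Assumption 1, $\|h(\theta)\|\ge c_0d(\theta)-O(b)$ for some $c_0>0$.

Let $V(\theta)=\mathbb E_n[(u'm_i(\theta))^2]$. After truncation to $F(y_i)\le\zeta$, its summands have bounded mean, are at most $\zeta^2$, and have variance $O(\zeta^2)$. Since $\zeta^2vL/n\to0$, (A1) and (A2) give $\max_TV\le C_1$ w.p.a.1. Both $c_0$ and $C_1$ depend only on $C$.

Let $c_1=\min\{1/4,c_0/(24C_1)\}$. For $\theta\in T$, take
$$\tau=c_1\min\{d(\theta),1/\zeta\},\qquad \lambda=\bar\xi+\tau u(\theta).$$
On (A6), $|\lambda'm_i(\vartheta)|\le1/2$ for all $i$ and all $\vartheta\in\Theta$. Thus $\lambda$ is feasible at every parameter value.

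For $|x|\le1/2$ and $|x+z|\le1/2$, Taylor's theorem gives
$$\log(1+x+z)-\log(1+x)\ge\frac z{1+x}-2z^2\ge(1-x)z-3z^2-x^4.$$
Take $x=\alpha_i$ and $z=\beta_i(\theta)+\tau u'm_i(\theta)$, and average over $i$. Lemma A2 yields
$$\mathbb E_n\log(1+\lambda'm_i(\theta))-\hat Q(\theta^*)\ge\bar\xi'h+X_1+\tau\{\|h\|+X_2+u'S_0-6\tau V\}-O_p(\rho^2+b^2),$$
where all functions are evaluated at $\theta$. Lemma A4 gives $|X_2|\le c_0d/4+O_p(\rho)$, and the choice of $c_1$ gives $6\tau V\le c_0d/4$. The expression in braces is therefore at least $c_0d/2-O_p(\rho+b)$.

Now let $\vartheta\in\Theta$, and choose $\theta\in T$ within $n^{-C_0}$ of it. By (A3), (A5) and (A6), w.p.a.1,
$$\big|\mathbb E_n\log(1+\lambda'm_i(\vartheta))-\mathbb E_n\log(1+\lambda'm_i(\theta))\big|\lesssim\frac{\|\lambda\|}n+\frac{vL}n(B+\tau\zeta)\lesssim\rho^2+\tau\rho.$$
Since $\tau\le d$ and $\tau d=c_1H$,
$$\tau\{c_0d/2-O_p(\rho+b)\}\ge c_0c_1H/4-O_p(\rho^2+b^2).$$
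Lemmas A3 and A4 give $|X_1|\le c_0c_1H/8+O_p(\rho^2)$. Finally, replacing $\theta$ by $\vartheta$ changes $H$ and $\bar\xi'h$ by $O_p(1/n)$. The result follows with $c=\min(1,c_0c_1/16)$. □

**Proof of Theorem 1.** By (A4) and Assumption 1 (iii), the process $\bar\xi'h$ satisfies the condition of Lemma A3 (i) with $\varepsilon=\epsilon$. Hence $|\bar\xi'h|\le cH+O_p(\epsilon^2)$ on $T$, and the same bound extends to $\Theta$ by the Lipschitz property. Lemma A5 and the definition of $\hat\theta$ give
$$cH(\hat\theta)+J(\hat\theta)-J(\theta^*)\le O_p(\epsilon^2+b^2).\tag{A9}$$

The penalty is concave and nondecreasing on $[0,\infty)$. Thus $p_\kappa(x)-p_\kappa(z)\le|x-z|\,p_\kappa(x)/|x|$ for $x\ne0$, and
$$J(\theta^*)-J(\theta)\le\min\{\pi\|\theta-\theta^*\|,J(\theta_0)\}\le\{\pi+J(\theta_0)\}d(\theta).$$
By Assumption 5, the right side is at most $cd(\theta)/(2\zeta)$. If $d(\hat\theta)>1/\zeta$, the left side of (A9) is therefore at least $c/(2\zeta^2)$, while its right side is $o_p(\zeta^{-2})$. So, with $\hat\delta=\hat\theta-\theta^*$, we have $H(\hat\theta)=\|\hat\delta\|^2$ w.p.a.1.

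Let $\mathcal A=\{j:\theta_j^*\ne0\}$, $\hat J_0=\sum_{j\notin\mathcal A}p_\kappa(\hat\theta_j)$, and $K_0=\max\{2a,2\sqrt{(a+1)/c}\}$. For $j\in\mathcal A$, the penalty at $\theta_j^*$ takes its maximal value $(a+1)\kappa^2/2$. It can be smaller at $\hat\theta_j$ only if $|\hat\theta_j|<a\kappa$, and then $|\hat\delta_j|\ge K\kappa/2$. Therefore
$$J(\hat\theta)-J(\theta^*)\ge\hat J_0-\frac{2(a+1)}{K^2}\|\hat\delta\|^2\ge\hat J_0-\frac c2\|\hat\delta\|^2.\tag{A10}$$
Substituting into (A9) gives $\|\hat\delta\|^2+\hat J_0=O_p(\epsilon^2+b^2)$. Since $\|\hat\theta-\theta_0\|\le\|\hat\delta\|+b$ and $v\le p$, this proves part 1.

For part 2, the inequality $\kappa|x|\le p_\kappa(x)+x^2$ gives
$$\kappa\sum_{j\notin\mathcal A}|\hat\theta_j|\le\hat J_0+\|\hat\delta\|^2.\tag{A11}$$
The right side is $O_p(b^2)$. The vector $w=\theta_0-\theta^*$ vanishes on $\mathcal A$ and has $\|w\|_\infty=o(\kappa)$, so $w'\hat\theta=o_p(b^2)$. Hence
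$$b\|\theta_0-\hat\theta\|\ge w'(\theta_0-\hat\theta)=b^2-o_p(b^2).\qquad\square$$

**Proof of Theorem 2.** Assumption 6 gives $\|h(\hat\theta)-G\hat\delta\|\lesssim\|\hat\delta\|^2+b^2$. Recall that $\|\bar\xi\|=o_p(1)$ and that $H(\hat\theta)=\|\hat\delta\|^2$ w.p.a.1. Lemma A5 and (A10) then imply
$$c\|\hat\delta\|^2+\hat J_0\le|\bar\xi'G\hat\delta|+O_p(\rho^2+b^2).$$

Let $G_j$ be the $j$th column of $G$. We have $E\sum_{j\in\mathcal A}(G_j'\bar\xi)^2\lesssim q/n$. Since $\log(np)\lesssim vL$, we may apply (A4) with $k=\log(np)$. If $K_1$ is large enough, Markov's inequality and a union bound give $\max_j|G_j'\bar\xi|\le c\kappa/2$ w.p.a.1. By (A11),
$$|\bar\xi'G\hat\delta|\le O_p(\sqrt{q/n})\|\hat\delta\|+\frac c2(\hat J_0+\|\hat\delta\|^2).$$
The last two displays give $\|\hat\delta\|=O_p(\sqrt{q/n}+\rho+b)$, and the result follows. □

**Proof of Theorem 3.** *Step 1: the assumptions.* Put $t_j=\sqrt p(\theta_j-\theta_{j0})$. For a cell in group $j$, the corresponding coordinate of $g(\theta)$ is $-t_j/\sqrt r$. Group sizes lie between $r/(2p)$ and $2r/p$, so Assumptions 1 and 6 hold.

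We have $\Omega(\theta)=I$ and $\|m_i(\theta)\|=\sqrt r$, which gives Assumptions 2 (i) and (ii). The matrix $D(\theta,\vartheta)$ is diagonal, with entry $2\sqrt p|\theta_j-\vartheta_j|$ for cells in group $j$. Its trace is at most $4r\|\theta-\vartheta\|$, and its operator norm is at most $\zeta\|\theta-\vartheta\|$. This is Assumption 3.

The expectation in Assumption 4 (i) is at most $2\sqrt{rp}\,\eta$. The set in Assumption 4 (ii) has at most two points.

*Step 2: the criterion.* Index the cells by $k$. Let $N_k$ be the number of observations in cell $k$, and let $S_k(t)=\sum_{i\text{ in cell }k}\operatorname{sgn}(U_i-t)$. Define
$$N=n/r,\qquad w=(pr/n^2)^{1/3},\qquad \Lambda=\{r^2/(np)\}^{1/3}\to\infty.$$
Every group has $\ell\sim r/p\to\infty$ cells, and
$$\ell w\sim\Lambda^2,\qquad Nw=1/\Lambda,\qquad \Lambda^2/N\le n^{-1/9}.$$
Since $N\ge n^{1/3}$, we have $\max_k|N_k/N-1|\le n^{-1/8}$ w.p.a.1. Condition on any cell assignment with this property. The estimates below are uniform over such assignments and over groups.

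The maximization over $\lambda$ separates across cells and gives
$$n\hat Q(\theta)=\sum_jW_j(t_j),\qquad W_j(t)=\sum_{k\text{ in group }j}N_k\psi(S_k(t)/N_k).$$
Here $\psi(x)=\{(1+x)\log(1+x)+(1-x)\log(1-x)\}/2$ for $|x|<1$, and $\psi(\pm1)=\infty$.

Fix a group $j$. Hoeffding's inequality at $t=\pm w$ and monotonicity give
$$\max_k\sup_{|t|\le w}|S_k(t)|/N_k\lesssim\sqrt{L/N}\quad\text{w.p.a.1}.$$
We have $\psi'(x)=x+O(x^3)$, and only $O_p(\ell Nw)$ observations in the group satisfy $|U_i|\le w$. Replacing $\psi(x)$ by $x^2/2$ therefore changes $W_j(t)-W_j(0)$, uniformly in $|t|\le w$, by
$$O_p\big((L/N)^{3/2}\ell Nw\big)=O_p(L^{3/2}\Lambda^2/\sqrt N)=o_p(\Lambda).$$

*Step 3: a local expansion.* Write $t=\sigma wx$ with $\sigma=\pm1$ and $0\le x\le1$. Let $\mathcal I_\sigma$ be the set of observations in the group with $\operatorname{sgn}U_i=\sigma$. Let $n_k$ count those in cell $k$ with $|U_i|\le wx$. The convention at jump points does not affect the bounds below. Then $S_k(t)=S_k(0)-2\sigma n_k$, so
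$$\frac{S_k(t)^2-S_k(0)^2}{2N_k}=-\frac{2\{\sigma S_k(0)-1\}}{N_k}\,n_k+\frac{2n_k(n_k-1)}{N_k}.$$

For $i\in\mathcal I_\sigma$ in cell $k$, put $c_i=-2\{\sigma S_k(0)-1\}/N_k$. The expression in braces is $\sigma$ times the sum of the other signs in the cell. Hence $|c_i|\le2$, and the sum of the $c_i$ over one cell has mean zero and variance $O(N)$. The sum of the $c_i^2$ over one cell has mean $2(1-1/N_k)$ and variance $O(1)$. By independence across cells,
$$w\sum_{i\in\mathcal I_\sigma}c_i=O_p(\sqrt\Lambda),\qquad \sum_{i\in\mathcal I_\sigma}c_i^2=2\ell(1+o_p(1)).$$
It follows that, uniformly in $x\in[0,1]$,
$$\Lambda^{-1}\{W_j(\sigma wx)-W_j(0)\}=M_\sigma(x)+A_\sigma(x)+o_p(1),\tag{A12}$$
where
$$M_\sigma(x)=\frac1\Lambda\sum_{i\in\mathcal I_\sigma}c_i\big(1\{|U_i|\le wx\}-wx\big),\qquad A_\sigma(x)=\frac1\Lambda\sum_{k\text{ in group }j}\frac{2n_k(n_k-1)}{N_k}.$$
The process $A_\sigma$ is nonnegative and nondecreasing, and $EA_\sigma(x)\le x^2$ for large $n$.

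Given the signs, the $|U_i|$ are independent and uniform on $[0,1]$. The summands of $M_\sigma$ are bounded by $2/\Lambda$. By the Lindeberg–Feller theorem, its finite-dimensional distributions converge to those of $\sqrt2\,\mathbb B$, where $\mathbb B$ is standard Brownian motion. Moreover, $M_\sigma(x)/(1-wx)$ is conditionally a martingale. Doob's inequality gives $E\sup_{x\le x_0}M_\sigma(x)^2\lesssim x_0$.

*Step 4: the location of the minimizer.* Fix $\varepsilon\in(0,1)$. Choose $x_1\in(0,1]$ so small that $z=\varepsilon\sqrt{x_1}$ satisfies $4x_1^2/z\le\varepsilon$. Markov's inequality then gives $P(A_{-1}(x_1)>z/4)\le\varepsilon$.

By the reflection principle, $P(\min_{[0,x_1]}\sqrt2\,\mathbb B\ge-z)<\varepsilon$. By continuity, the same inequality holds for the minimum over some finite set $\mathcal X\subset(0,x_1]$. Finally, choose $0<x_0<\min\mathcal X$ so small that
$$P\Big(\max_\sigma\sup_{x\le x_0}|M_\sigma(x)|>z/4\Big)\le\varepsilon.$$
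By (A12), with probability at least $1-3\varepsilon-o(1)$,
$$\inf_{|t|\le x_0w}W_j(t)-\min_{x\in\mathcal X}W_j(-wx)\ge z\Lambda/3.$$

The penalty $p_\kappa((1/8+t)/\sqrt p)$ is nondecreasing on $|t|\le w$ for every $\kappa$. Moving from a point with $|t|\le x_0w$ to $-wx$, with $x\in\mathcal X$, thus cannot increase it. On the above event, such a move lowers $n(\hat Q+J)$ by at least $z\Lambda/3\to\infty$, whereas the optimization tolerance is $O_p(1)$. Consequently, $\hat t_j=\sqrt p(\hat\theta_j-\theta_{j0})$ satisfies
$$\max_jP(|\hat t_j|\le x_0w)\le3\varepsilon+o(1).$$

By Markov's inequality, at least half of the groups have $|\hat t_j|>x_0w$ with probability at least $1-6\varepsilon-o(1)$. On that event,
$$\|\hat\theta-\theta_0\|^2=\frac1p\sum_j\hat t_j^2\ge x_0^2w^2/2.$$
This proves the lower bound. The last assertion follows from $w\sqrt{n/p}=\sqrt\Lambda\to\infty$. □
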